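\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbf L}
\newcommand{\GG}{\mathbf G}
\newcommand{\sN}{\mathsf N}
\newcommand{\sA}{\mathsf A}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\Op}{\operatorname{Op}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The exact rate of optimal model order reduction for damped transport equations with nondegenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

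\begin{abstract}
Optimization based model order reduction for linear stochastic systems minimizes a mean square distance between impulse responses. We determine how fast the global minimum decays with the reduced order $r$ for damped transport equations with Wiener transport noise on a closed $d$-dimensional manifold. We assume smooth vector fields, a H\"ormander condition on the projectivized cotangent bundle, a moment Lyapunov exponent $\Lambda$ that is not identically zero, and a smooth nonconstant sensor. Let $p_-<0<p_+$ solve $\Lambda(p)=2\gamma$, where $\gamma>0$ is the damping. For a smooth actuator from which the system is approximately reachable, the optimal error lies between two constant multiples of $r^{-(p_+-p_-)/(2d)}$. For a point source, the same holds with $r^{-p_+/(2d)}$. The latter is the exact rate, in discounted mean square, at which linear stochastic differential equations can simulate an observable of the underlying nonlinear diffusion. The upper bounds are attained by mean square stable projections, and the lower bounds hold for every linear reduced model driven by the same noise. The rate is thus algebraic even for analytic data, whereas without noise it is faster than every power of $r$.
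\end{abstract}

\section{Introduction}

Let $\M$ be a closed connected Riemannian manifold of dimension $d$, for instance a torus, and let $V_0,\dots,V_m$ be smooth vector fields on $\M$. The subject of this paper is the controlled transport equation
\begin{subequations}\label{system}
\begin{align}
dx(t)&=[-\gamma x(t)-\dive(x(t)V_0)+bu(t)]\,dt-\sum_{i=1}^m\dive(x(t)V_i)\circ dW_i(t),\quad x(0)=0,\\
y(t)&=\langle c,x(t)\rangle,\quad t\ge0.
\end{align}
\end{subequations}
Here, $\gamma>0$, $W$ is a standard Wiener process in $\R^m$, $u$ is an adapted scalar control, and $\langle\cdot,\cdot\rangle$ is the $L^2(\M)$ pairing. The sensor $c$ is a smooth function. The actuator $b$ is either a smooth function or a point source $\delta_{z_0}$. In It\^o form, \eqref{system} is the linear system with multiplicative noise
\[
dx=[Ax+bu]\,dt+\sum_{i=1}^mN_ix\,dW_i,\qquad N_i\rho:=-\dive(\rho V_i),\quad A:=-\gamma+N_0+\frac12\sum_{i=1}^mN_i^2 .
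\]
A reduced order model (ROM) of order $r$ is any system
\begin{equation}\label{rom}
d\hat x=[\hat A\hat x+\hat Bu]\,dt+\sum_{i=1}^m\hat N_i\hat x\,dW_i,\qquad \hat y=\hat C\hat x,\qquad \hat x(0)=0\in\R^r,
\end{equation}
with constant real matrices. Let $\Phi$ and $\hat\Phi$ be the two fundamental solutions. The impulse responses are $H(t)=\langle c,\Phi(t)b\rangle$ and $\hat H(t)=\hat C\hat\Phi(t)\hat B$. We are interested in
\[
\mathcal E_r:=\inf_{\text{ROMs of order }r}\|H-\hat H\|_{\mathcal L^2},\qquad \|Y\|_{\mathcal L^2}^2:=\E\int_0^\infty|Y(t)|^2dt .
\]

Redmann and Freitag \cite{RF} made this distance the basis of model order reduction (MOR) for finite-dimensional stochastic systems. They showed that it controls the output error,
\[
\sup_{t\le T}\E|y(t)-\hat y(t)|\le\|H-\hat H\|_{\mathcal L^2}\Big(\E\int_0^T|u(t)|^2dt\Big)^{1/2},
\]
derived first order optimality conditions, and adapted the bilinear iterative rational Krylov algorithm (IRKA) of \cite{BB12} to them. Optimality conditions do not say how small the minimum is. Hence, they leave open how many states a given accuracy requires.

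The existing theory does not settle this for \eqref{system}. Balanced truncation \cite{BD} has error bounds in infinite dimensions in terms of Hankel operators \cite{BH}, whose singular value decay must be known separately. Decay results are available for deterministic analytic systems \cite{Op}, and for generalized Lyapunov equations with low-rank coupling \cite{BB13}, with a convergent Neumann series \cite{JMPR}, or with bounded condition number \cite{KU}. These are upper bounds. For deterministic transport, slow decay of Kolmogorov widths is well known \cite{OR}, but for constant velocity it reflects the limited smoothness of the data \cite{AGU}.

We show that for \eqref{system} the answer is given by a dynamical quantity, the moment Lyapunov exponent $\Lambda$ of the stochastic flow \cite{Ar,BS}. Suppose that the noise is nondegenerate in the sense of Assumption \ref{ass} below and that $c$ is not constant. Then $\Lambda(p)=2\gamma$ has two solutions $p_-<0<p_+$, and Theorem \ref{main} states that
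\[
\mathcal E_r\asymp r^{-\frac{p_+-p_-}{2d}}\quad\text{($b$ smooth, system approximately reachable)},\qquad
\mathcal E_r\asymp r^{-\frac{p_+}{2d}}\quad(b=\delta_{z_0}).
\]
There are no logarithmic losses, and neither symmetry nor incompressibility is required. The lower bounds apply to IRKA, balanced truncation and any other method that returns a system of the form \eqref{rom}. The point source result also limits linear surrogates of nonlinear diffusions that are driven by the same noise, such as Koopman models or reduced signature models \cite{BR}.

Several ingredients come from the theory of mixing. That the spectrum of a damped passive scalar is a power law set by finite-time Lyapunov exponents was predicted in \cite{Ch,NAGO}. Eigenfunctions associated with $\Lambda$ serve as Lyapunov functions in \cite{BS}. They were quantized to pseudodifferential operators in \cite{BFP} in order to prove mixing in negative Sobolev spaces, see also \cite{DD} and the escape functions of \cite{FRS}. We use this device at the critical exponents, where the principal symbol gives no dissipation, and we use it for lower as well as upper bounds. The other new step is the passage from these estimates to the optimal ROM error.

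Section \ref{sec:sys} states the main theorem and estimates the Gramians. In Section \ref{sec:opt}, we construct a stable ROM with the optimal rate and prove the lower bound. Section \ref{sec:ex} verifies the hypotheses for a class of incompressible flows and computes the rate in two examples.

\section{Systems with transport noise}\label{sec:sys}

We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive constants. These constants, as well as $C$ and $\kappa$, may depend on the data in \eqref{system} and on Sobolev indices. They do not depend on $r$, on the ROM, or on the parameters $R$ and $\eta$ introduced below.

\subsection{Fundamental solutions and the moment Lyapunov exponent}

Let $\phi_t$ be the stochastic flow of diffeomorphisms \cite{Ku} generated by
\begin{equation}\label{sde}
dX(t)=V_0(X(t))\,dt+\sum_{i=1}^mV_i(X(t))\circ dW_i(t),
\end{equation}
and let $\phi_t'(z)$ be its derivative. The fundamental solution of \eqref{system} acts on distributions by $\langle\Phi(t)\rho,f\rangle=\expn^{-\gamma t}\langle\rho,f\circ\phi_t\rangle$. We use the moment Lyapunov exponent in the averaged form
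\begin{equation}\label{Lambda}
\Lambda(p):=\lim_{t\to\infty}\frac1t\log\int_\M\int_{|v|=1}\E|\phi_t'(z)v|^p\,dv\,dz,\qquad p\in\R .
\end{equation}
A vector field $V$ lifts to the cotangent bundle $T^*\M$. In coordinates, the lift is $\widetilde V=V(z)\cdot\nabla_z-(V'(z)^T\xi)\cdot\nabla_\xi$. It descends to the compact connected manifold $\mathbb PT^*\M$ of lines in the cotangent spaces.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The fields $\widetilde V_1,\dots,\widetilde V_m$ and their iterated Lie brackets span every tangent space of $\mathbb PT^*\M$.
\item $\Lambda$ is not identically zero.
\end{enumerate}
\end{assumption}
Part (ii) excludes, for example, flows of isometries. Assumption \ref{ass} is in force in Sections \ref{sec:sys} and \ref{sec:opt}.

\begin{lem}\label{lem:Lambda}
Under (i), the limit \eqref{Lambda} exists, $\Lambda$ is convex and real analytic, and $\Lambda(0)=0$. If (ii) holds as well, then $\Lambda(p)\to\infty$ as $p\to\pm\infty$.
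\end{lem}
\begin{proof}
See Appendix \ref{app:eig}.
\end{proof}
Hence, there are unique numbers $p_-<0<p_+$ with $\Lambda(p_\pm)=2\gamma$. We have $\Lambda<2\gamma$ on $(p_-,p_+)$ and $\Lambda>2\gamma$ outside $[p_-,p_+]$.

For smooth $b$, we call \eqref{system} \emph{approximately reachable} if $f=0$ is the only distribution such that $\langle\Phi(t)b,f\rangle=0$ almost surely for all $t\ge0$.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, let $\gamma>0$, and let $c$ be smooth and nonconstant.
\begin{enumerate}[(a)]
\item If $b=\delta_{z_0}$, then $\mathcal E_r\asymp r^{-p_+/(2d)}$ for $r\ge1$.
\item If $b$ is smooth, then $\mathcal E_r\lesssim r^{-(p_+-p_-)/(2d)}$. If \eqref{system} is also approximately reachable, then $\mathcal E_r\asymp r^{-(p_+-p_-)/(2d)}$ for $r\ge1$.
\end{enumerate}
In both cases, the upper bound is attained by mean square asymptotically stable ROMs.
\end{thm}

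\begin{remark}
The algebraic rate is caused by the noise. If $m=0$, every derivative of $H$ is $O(\expn^{-\gamma t})$, even for a chaotic field $V_0$. The Laguerre coefficients of $H$ then decay faster than every power. Since $r$ Laguerre terms form a stable system of order $r$, so does $\mathcal E_r$.
\end{remark}

\begin{remark}
The theorem carries over to large finite-dimensional systems. If a discretization of \eqref{system} has $\mathcal L^2$-error at most $\mathcal E_r/2$, then its own optimal reduction error at order $r$ lies in $[\mathcal E_r/2,3\mathcal E_r/2]$.
\end{remark}

\subsection{Lyapunov operators and stability in Sobolev spaces}

Let $D=(1-\Delta)^{1/2}$, with eigenvalues $1=\mu_1\le\mu_2\le\dots$ and real orthonormal eigenfunctions $e_j$. The Sobolev space $\HH^s$ has the norm $\|v\|_s=\|D^sv\|_{L^2}$. For a symmetric operator $S$, we write $S[v]=\langle Sv,v\rangle$. Inequalities between operators refer to these quadratic forms on $C^\infty(\M)$. The letter $\Pi$ denotes a spectral projection of $D$ of sufficiently large finite rank. Terms of lower order are absorbed by
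\begin{equation}\label{absorb}
D^{\mu'}\le\kappa D^\mu+C\Pi\qquad(\mu'<\mu),
\end{equation}
where $\kappa>0$ is arbitrary and $C,\Pi$ depend on it. The facts that we need about pseudodifferential operators are collected in Appendix \ref{app:psido}.

We treat two systems at once. The \emph{primal} system has $\sN_i=N_i$, and the \emph{dual} system has $\sN_i=N_i^*=V_i\cdot\nabla$. In both cases, we set $\sA=-\gamma+\sN_0+\frac12\sum_{i\ge1}\sN_i^2$ and denote the fundamental solution of $dw=\sA w\,dt+\sum_{i\ge1}\sN_iw\,dW_i$ by $\Psi$.

For the primal system, $\Psi=\Phi$. For the dual one, $\Psi(t)f=\expn^{-\gamma t}f\circ\check\phi_t^{-1}$, where $\check\phi$ is the flow of $-V_0,\dots,-V_m$. By time reversal \cite{Ku}, $\check\phi_t^{-1}$ has the law of $\phi_t$. Thus, for each fixed $t$, the dual $\Psi(t)$ has the law of $\Phi(t)^*$. The operator $\Psi(t,\tau)=\Psi(t)\Psi(\tau)^{-1}$ is independent of the past up to time $\tau$ and has the law of $\Psi(t-\tau)$. We refer to this as the Markov property. Moreover,
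\begin{equation}\label{pathwise}
\|\Psi(t,\tau)\|=\expn^{-\gamma(t-\tau)}\quad\text{on $L^1(\M)$ (primal) or on $L^\infty(\M)$ (dual)}.
\end{equation}

With $\delta_iS:=\sN_i^*S+S\sN_i$, the generalized Lyapunov operator is
\[
\LL S:=\sA^*S+S\sA+\sum_{i=1}^m\sN_i^*S\sN_i=\Big(-2\gamma+\delta_0+\frac12\sum_{i=1}^m\delta_i^2\Big)S .
\]
The second expression shows that $\LL$ does not raise the order of a pseudodifferential operator, because $\delta_iS$ is a commutator up to a term of the order of $S$. For smooth $v$, all Sobolev norms of $\Psi(t)v$ have finite moments, and It\^o's formula gives
\begin{equation}\label{ito}
\frac{d}{dt}\E\,S[\Psi(t)v]=\E\,(\LL S)[\Psi(t)v].
\end{equation}
Taking $S=D^{2s}$, we obtain
\begin{equation}\label{growth}
\expn^{-Ct}\|v\|_s^2\le\E\|\Psi(t)v\|_s^2\le\expn^{Ct}\|v\|_s^2 .
\end{equation}
By density, $t\mapsto\Psi(t)v$ is mean square continuous in $\HH^s$ for every $v\in\HH^s$.

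On principal symbols, $\LL$ acts as $\mathcal A-2\gamma$, where
\[
\mathcal A:=Y_0+\frac12\sum_{i=1}^mY_i^2,\qquad Y_i:=\begin{cases}\phantom{-}\widetilde V_i-\dive V_i&\text{(primal)},\\-\widetilde V_i-\dive V_i&\text{(dual)}.\end{cases}
\]
We define $\lambda(s)$ and its two zeros $s_-<s_+$ by
\[
\begin{array}{llll}
\text{primal:}&\lambda(s)=\Lambda(-d-2s)-2\gamma,&s_-=-(d+p_+)/2,&s_+=-(d+p_-)/2,\\[2pt]
\text{dual:}&\lambda(s)=\Lambda(2s)-2\gamma,&s_-=p_-/2,&s_+=p_+/2 .
\end{array}
\]
Then $\lambda<0$ on $(s_-,s_+)$ and $\lambda>0$ outside $[s_-,s_+]$. For the rest of the paper, we fix $0<\varepsilon<\min\{1/4,p_+/2\}$. In particular, $\varepsilon<s_+-s_-$.

\begin{lem}\label{lem:eig}
Let Assumption \ref{ass} (i) hold. For both systems and every $s\in\R$, there is a smooth positive function $a_s$ on $T^*\M\setminus0$, even and homogeneous of degree $2s$ in $\xi$, with $(\mathcal A-2\gamma)a_s=\lambda(s)a_s$. Moreover, for $p>0$ and smooth $f$,
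\begin{equation}\label{gradient}
\E\int_\M|\nabla(f\circ\phi_t)|^p\,dz\asymp\expn^{\Lambda(p)t}\int_\M|\nabla f|^p\,dz,\qquad t\ge0 .
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:eig}.
\end{proof}

We modify $a_s$ on $|\xi|<1/2$ so that it becomes a positive symbol of order $2s$, and set $S_s=\Op(a_s)+C\Pi$. By G\r{a}rding's inequality and \eqref{absorb}, $C$ and $\Pi$ can be chosen such that
\begin{equation}\label{Ss}
S_s\asymp D^{2s},\qquad\LL S_s-\lambda(s)S_s\ \text{ has order }2s-1 .
\end{equation}
The next lemma is the basic energy estimate. It holds at the endpoint $s_-$, and it loses no derivative on the $f_i$ although $\sN_if_i$ appears in the drift.

\begin{lem}\label{lem:energy}
Let $s=s_-$ and $0<\eta\le1$. Let $w,f_0,\dots,f_m$ be continuous adapted $C^\infty(\M)$-valued processes such that $w(0)$ is deterministic and
\begin{equation}\label{forced}
dw=\Big[\sA w+f_0+\sum_{i=1}^m\sN_if_i\Big]dt+\sum_{i=1}^m[\sN_iw+f_i]\,dW_i .
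\end{equation}
Then
\[
\E\int_0^\infty\|w\|_{s-\varepsilon}^2dt\lesssim\|w(0)\|_s^2+\eta^2\|w(0)\|_{s+\varepsilon}^2+\sum_{i=0}^m\E\int_0^\infty\big(\eta^{-2}\|f_i\|_{s-\varepsilon}^2+\eta^2\|f_i\|_{s+\varepsilon}^2\big)dt .
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:energy}.
\end{proof}

For a quadratic form $F$, we define $\GG(F)[v]:=\E\int_0^\infty F[\Psi(t)v]\,dt$. The map $\GG$ preserves inequalities. We write $\GG_{\rm p}$ and $\GG_{\rm d}$ when the primal and the dual system have to be distinguished.

\begin{prop}\label{prop:G}
For both systems,
\begin{align}
\GG(D^{2s_--2\varepsilon})&\lesssim D^{2s_-},\label{G1}\\
\GG(D^{2s})&\asymp D^{2s}\qquad(s_-<s<s_+),\label{G2}\\
\GG(\LL S)&=-S\label{G3}
\end{align}
for every symmetric pseudodifferential operator $S$ of order less than $2s_+$.
\end{prop}
\begin{proof}
Lemma \ref{lem:energy} with $f_i=0$ and $\eta\to0$ gives \eqref{G1}. For $s_-<s<s_+$, \eqref{Ss} and \eqref{absorb} yield $\LL S_s\le-\kappa D^{2s}+CD^{2s_--2\varepsilon}$. Integrating \eqref{ito} and using \eqref{G1} proves the upper bound in \eqref{G2}. The lower bound follows from \eqref{growth}.

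If $S$ has order less than $2s_+$, then both $\E\,S[\Psi(t)v]$ and its derivative are integrable over $[0,\infty)$ by \eqref{G2}. Therefore, $\E\,S[\Psi(t)v]\to0$, and integrating \eqref{ito} gives \eqref{G3}.
\end{proof}
By \eqref{growth} and density, these bounds and the integral formula for $\GG$ extend from smooth functions to the corresponding Sobolev spaces.

\subsection{Two-sided estimates for the Gramians}

The observability Gramian and, for smooth $b$, the reachability Gramian are
\[
Q[\rho]=\E\int_0^\infty\langle c,\Phi(t)\rho\rangle^2dt,\qquad P[f]=\E\int_0^\infty\langle\Phi(t)b,f\rangle^2dt .
\]
Thus, $Q=\GG_{\rm p}(c\otimes c)$ and $P=\GG_{\rm d}(b\otimes b)$. We fix smooth functions $\chi,\beta:(0,\infty)\to[0,1]$ such that $\chi=1$ on $(0,1/2]$, $\chi=0$ on $[1,\infty)$, $\beta=1$ on $[1/2,1]$, and $\beta$ has compact support. For $R\ge1$, we set $\chi_R=\chi(D/R)$ and $\beta_R=\beta(D/R)$.

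\begin{thm}\label{thm:gram}
\begin{enumerate}[(a)]
\item We have $Q\lesssim D^{-d-p_+}$. If $b$ is smooth, then $P\lesssim D^{p_-}$.
\item If $b$ is smooth and \eqref{system} is approximately reachable, then $P\asymp D^{p_-}$ and
\begin{equation}\label{harnack}
\GG_{\rm d}(\beta_R)\lesssim R^{-p_-}P,\qquad R\ge1 .
\end{equation}
\item If $c$ is not constant, then $\trace(\beta_RQ)\gtrsim R^{-p_+}$ for all sufficiently large $R$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For smooth $g$, we have $g\otimes g\lesssim D^{2s_--2\varepsilon}$. The claim follows from \eqref{G1}.

\smallskip
(b) We use the dual system and $s=s_-=p_-/2$. Let $S=S_s+S_{s-\varepsilon}$. Since $\lambda(s)=0<\lambda(s-\varepsilon)$ and $2\varepsilon<1$, there are $\kappa,K>0$ and $\Pi$ with
\[
\LL S\ge\kappa D^{2s-2\varepsilon}-K\Pi .
\]
We remove the last term by a compactness-uniqueness argument, as in \cite{BLR}. Let $P_T[f]=\E\int_0^T\langle\Phi(t)b,f\rangle^2dt$. We claim that, for some $T$,
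\begin{equation}\label{cu}
K\Pi\le\kappa D^{2s-2\varepsilon}+TP_T .
\end{equation}
Otherwise, there are $f_n$ with $\|\Pi f_n\|_0=1$ and $\kappa\|f_n\|_{s-\varepsilon}^2+nP_n[f_n]<K$. A subsequence converges weakly in $\HH^{s-\varepsilon}$ to some $f$ with $\|\Pi f\|_0=1$. Each $P_T$ is a bounded nonnegative form on $\HH^{s-\varepsilon}$ and hence weakly lower semicontinuous. So $P_T[f]=0$ for all $T$, which contradicts approximate reachability. Now \eqref{G3}, \eqref{cu} and the Markov property give
\[
D^{2s}\lesssim S=\GG(-\LL S)\le T\,\GG(P_T)\le T^2P .
\]

For \eqref{harnack}, it remains to show $R^{2s}\GG(\beta_R)\lesssim D^{2s}$. Set $\alpha_1=a_s$, $\alpha_2=R^{-2\varepsilon}a_{s+\varepsilon}$ and
\[
\alpha=F(\alpha_1,\alpha_2):=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}.
\]
The symbols $\alpha$ form a bounded family of order $2s$. Indeed, $\alpha/\alpha_1$ is a function of $\log(\alpha_2/\alpha_1)$ that is bounded with all its derivatives, and the derivatives of this logarithm do not depend on $R$.

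The function $F$ is concave and homogeneous of degree one. In the chain rule for $\mathcal A-2\gamma$, the Hessian term is therefore nonpositive, and the terms of order zero match by Euler's identity. For $|\xi|\ge1$, this gives
\[
(\mathcal A-2\gamma)\alpha\le\sum_{k=1}^2\partial_kF\cdot(\mathcal A-2\gamma)\alpha_k=\lambda(s+\varepsilon)\frac{\alpha_1^2\alpha_2}{(\alpha_1+\alpha_2)^2}\le-\kappa R^{2s}\beta(\langle\xi\rangle/R),
\]
where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. In the last step, we used $\alpha_1\asymp\alpha_2\asymp R^{2s}$ on the support of $\beta(\langle\xi\rangle/R)$. By \eqref{transfer}, $\LL\Op(\alpha)\le-\kappa R^{2s}\beta_R+CD^{2s-1}$. Applying $\GG$ and using \eqref{G3} and \eqref{G1}, we arrive at
\[
\kappa R^{2s}\GG(\beta_R)\le\Op(\alpha)+C\GG(D^{2s-1})\lesssim D^{2s}.
\]

(c) We again use the dual system, now with $s=s_+=p_+/2$. Expanding in the $e_j$ shows that $\trace(\beta_RQ)=\GG(\beta_R)[c]$. Since $\lambda(s)=0$, the operator $\LL S_s$ has order $2s-1$. By \eqref{ito} and \eqref{G2}, the form
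\[
J:=S_s+\GG(\LL S_s)
\]
is well defined and satisfies
\[
J[v]=\lim_{t\to\infty}\E\,S_s[\Psi(t)v]\ge0,\qquad J[v]\ge\kappa\|v\|_s^2-C\|v\|_{s-\varepsilon}^2 .
\]
It measures the flux of energy to infinite frequency. By Rellich's theorem, its null space $\mathcal K\subset C^\infty(\M)$ has finite dimension. The Markov property gives $\E\,J[\Psi(t)v]=J[v]$.

Suppose that $c\in\mathcal K$. Then $c\circ\phi_t\in\mathcal K$ almost surely. All norms on $\mathcal K$ are equivalent, so $\|\nabla(c\circ\phi_t)\|_{L^\infty}\lesssim\|c\|_{L^\infty}$ uniformly in $t$. This contradicts \eqref{gradient} with $p=p_+$. Hence, $J[c]>0$.

For $R\ge4$, let $\vartheta_R=(1-\chi(\langle\xi\rangle/R))a_s$ and $T_R=\Op(\vartheta_R)$. As $S_s-T_R$ is smoothing, \eqref{G3} gives $J=T_R+\GG(\LL T_R)$. The function $(\mathcal A-2\gamma)\vartheta_R$ is supported in $R/2\le\langle\xi\rangle\le R$ and is $O(R^{2s})$. The symbols $R^{1/2}\vartheta_R$ form a bounded family of order $2s+1/2$. Applying \eqref{transfer} to this family yields
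\[
\LL T_R\le CR^{2s}\beta_R+CR^{-1/2}D^{2s-1/2}.
\]
Consequently,
\[
0<J[c]\le CR^{2s}\GG(\beta_R)[c]+CR^{-1/2}\big(\|c\|_{s+1/4}^2+\GG(D^{2s-2\varepsilon})[c]\big).
\]
The last bracket is finite by \eqref{G2}. The claim follows for large $R$.
\end{proof}

In particular, $P$ and $Q$ are compact operators on $L^2(\M)$, and we can determine the Hankel singular values $\sigma_j$, the square roots of the eigenvalues of $PQ$.

\begin{cor}\label{cor:hsv}
If $b$ is smooth, \eqref{system} is approximately reachable and $c$ is not constant, then $\sigma_j\asymp j^{-1/2-(p_+-p_-)/(2d)}$.
\end{cor}
\begin{proof}
The $\sigma_j$ are monotone in $P$ and in $Q$, so the upper bound follows from (a) and \eqref{weyl}. The operator $\beta_R^{1/2}Q\beta_R^{1/2}$ has rank $O(R^d)$, norm $O(R^{-d-p_+})$ and trace $\gtrsim R^{-p_+}$. Thus, for some $\kappa>0$ and large $R$, it has at least $\kappa R^d$ eigenvalues above $\kappa R^{-d-p_+}$. Since $P\gtrsim R^{p_-}\beta_R$, we get $\sigma_j^2\gtrsim R^{p_--d-p_+}$ for $j\le\kappa R^d$.
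\end{proof}

\section{The optimal reduction error}\label{sec:opt}

We set $q=p_-$ if $b$ is smooth and $q=0$ if $b=\delta_{z_0}$. Both parts of Theorem \ref{main} then concern the relation $\mathcal E_r^2\asymp r^{(q-p_+)/d}$. Unless stated otherwise, we use the primal system, and we write
\[
s=s_-=-\frac{d+p_+}2,\qquad\sigma=s+\varepsilon .
\]
Note that $\sigma\in(s_-,s_+)$ and $2\sigma<-d$. Hence, $b\in\HH^\sigma$ in both cases.

\subsection{A stable reduced order model with the optimal rate}

The reduced state consists of the coefficients of the $e_j$ with $\mu_j\le R$. Their equations are not closed. We close them by the extension that has the least future energy, measured with the weight
\[
\Omega_R:=\omega_R(D),\qquad\omega_R(\mu):=\begin{cases}(\mu/R)^{-q},&\mu\le R,\\(\mu/R)^{2\sigma},&\mu>R.\end{cases}
\]
For fixed $R$, \eqref{G2} shows that $G=\GG_{\rm p}(\Omega_R)$ defines an equivalent scalar product on $\HH^\sigma$. Therefore, Algorithm \ref{algo} is well defined. It is a Petrov--Galerkin projection, and it uses the familiar principle that projecting orthogonally with respect to a Lyapunov function preserves stability. We make no claim about its computational cost.

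\begin{algorithm}[ht]
\caption{Minimal energy closure}\label{algo}
\begin{algorithmic}[1]
\Statex {\bf Input:} The system $A,N_i,b,c$ and a frequency $R\ge1$.
\Statex {\bf Output:} A ROM of order $r(R)=\#\{j:\mu_j\le R\}$.
\State Define $\pi\rho=(\langle\rho,e_j\rangle)_{j\le r(R)}$ for every distribution $\rho$.
\State Form $G=\GG_{\rm p}(\Omega_R)$.
\State For $\zeta\in\R^{r(R)}$, let $\iota\zeta$ minimize $G[\rho]$ over all $\rho\in\HH^\sigma$ with $\pi\rho=\zeta$.
\State Set $\hat A=\pi A\iota$, \ $\hat N_i=\pi N_i\iota$, \ $\hat B=\pi b$, \ $\hat C\zeta=\langle c,\chi_R\iota\zeta\rangle$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
The ROM of Algorithm \ref{algo} is mean square asymptotically stable and satisfies $\|H-\hat H\|_{\mathcal L^2}^2\lesssim R^{q-p_+}$.
\end{thm}

\begin{proof}
\emph{Step 1: the energy of the full system.} If $b$ is smooth, Theorem \ref{thm:gram} (a) gives
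\[
G[b]=\sum_j\omega_R(\mu_j)P[e_j]\lesssim\sum_j\omega_R(\mu_j)\mu_j^q .
\]
If $b=\delta_{z_0}$, then $\Phi(t)b=\expn^{-\gamma t}\delta_{\phi_t(z_0)}$, and so $G[b]\lesssim\sup_z\sum_j\omega_R(\mu_j)e_j(z)^2$. In both cases, \eqref{weyl} and a dyadic summation with $2\sigma+q<-d$ yield
\begin{equation}\label{Gb}
G[b]\lesssim R^{d+q}.
\end{equation}

\emph{Step 2: stability and the energy of the ROM.} Define a positive definite matrix by $\hat G[\zeta]=G[\iota\zeta]$. By minimality, $\hat G[\pi\rho]\le G[\rho]$ for all $\rho\in\HH^\sigma$. The Markov property gives
\[
\E\,\hat G[\pi\Phi(t)\iota\zeta]\le\E\,G[\Phi(t)\iota\zeta]=\hat G[\zeta]-\E\int_0^t\Omega_R[\Phi(\tau)\iota\zeta]\,d\tau,
\]
with equality at $t=0$. For $\rho(t)=\Phi(t)\iota\zeta$, we have $d(\pi\rho)=\pi A\rho\,dt+\sum_i\pi N_i\rho\,dW_i$, where $\pi A$ and $\pi N_i$ are bounded on $\HH^\sigma$. By mean square continuity, both sides can be differentiated at $t=0$. This results in
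\[
\hat A^T\hat G+\hat G\hat A+\sum_{i=1}^m\hat N_i^T\hat G\hat N_i\le-\iota^*\Omega_R\iota<0 .
\]
Hence, the ROM is mean square asymptotically stable. Moreover, $v(t):=\iota\hat\Phi(t)\hat B$ satisfies
\begin{equation}\label{venergy}
\E\int_0^\infty\Omega_R[v(t)]\,dt\le\hat G[\pi b]\le G[b]\lesssim R^{d+q}.
\end{equation}

\emph{Step 3: the error equation.} The operator $\chi_R$ factors through $\pi$, and $\pi\iota=I$. Thus, $\chi_R\iota\pi=\chi_R$, so that
\[
d(\chi_Rv)=\chi_RAv\,dt+\sum_{i=1}^m\chi_RN_iv\,dW_i,\qquad\chi_Rv(0)=\chi_Rb .
\]
Let $w(t)=\Phi(t)\chi_Rb-\chi_Rv(t)$. Because $[N_i^2,\chi_R]=2N_i[N_i,\chi_R]-[N_i,[N_i,\chi_R]]$, the process $w$ solves \eqref{forced} with $w(0)=0$ and the smooth forcing terms
\[
f_0=[N_0,\chi_R]v-\frac12\sum_{i=1}^m[N_i,[N_i,\chi_R]]v,\qquad f_i=[N_i,\chi_R]v\quad(i\ge1).
\]
The family $R^\mu\chi_R$ is bounded in order $\mu$ if $\mu\le0$, and the family $R^\mu(1-\chi_R)$ is bounded in order $\mu$ if $\mu\ge0$. Commutators with the $N_i$ do not raise the order. Hence, each of the single and double commutators $T$ above satisfies
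\[
\|Tg\|_a\lesssim R^{a-a'}\|g\|_{a'}\qquad\text{for all }a,a'\in\R .
\]
We split $v$ at the frequency $R$ and use $a'=-q/2$ for the low part and $a'=\sigma$ for the high part. This gives $\|f_i\|_a^2\lesssim R^{2a}\Omega_R[v]$ for $i=0,\dots,m$. Lemma \ref{lem:energy} with $\eta=R^{-\varepsilon}$ and \eqref{venergy} now imply
\[
\E\int_0^\infty\|w\|_{s-\varepsilon}^2dt\lesssim R^{2s}R^{d+q}=R^{q-p_+}.
\]

Finally, $H-\hat H=\langle c,w\rangle+\langle c,\Phi(\cdot)(1-\chi_R)b\rangle$. The first term is bounded by $C\|w\|_{s-\varepsilon}$. The squared $\mathcal L^2$-norm of the second one is
\[
Q[(1-\chi_R)b]\lesssim\|(1-\chi_R)b\|_s^2 .
\]
This decays faster than every power of $R$ if $b$ is smooth. For $b=\delta_{z_0}$, it is $O(R^{2s+d})=O(R^{-p_+})$ by \eqref{weyl}.
\end{proof}

We have $r(R)\asymp R^d$, and a stable ROM can be padded with decoupled stable states. This proves the upper bounds in Theorem \ref{main}.

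\subsection{A lower bound for all reduced order models}

Corollary \ref{cor:hsv} does not directly give a sharp lower bound. The Hilbert--Schmidt distance of two Hankel operators corresponds to $\E\int_0^\infty t\,|H-\hat H|^2dt$, which carries an unbounded weight. Instead, we associate a supermartingale with the ROM.

\begin{lem}\label{lem:Z}
Given a ROM of order $r$, stable or not, define
\[
Z[\rho]:=\inf_{\zeta\in\R^r}\|\langle c,\Phi(\cdot)\rho\rangle-\hat C\hat\Phi(\cdot)\zeta\|_{\mathcal L^2}^2,\qquad\rho\in\HH^s .
\]
Then $Z$ is a quadratic form with $0\le Z\le Q$, the rank of $Q-Z$ is at most $r$, and
\[
Z[b]\le\|H-\hat H\|_{\mathcal L^2}^2,\qquad\E\,Z[\Phi(t)\rho]\le Z[\rho]\quad(t\ge0).
\]
\end{lem}
\begin{proof}
The processes $\hat C\hat\Phi(\cdot)\zeta$ that lie in $\mathcal L^2$ form a subspace of dimension at most $r$. The number $Z[\rho]$ is the squared distance of $\langle c,\Phi(\cdot)\rho\rangle$ from this subspace. This proves all claims but the last.

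For the last one, fix $\zeta$ and discard the times before $t$ in the $\mathcal L^2$-norm. By the Markov property of the pair of systems, the remaining integral is the expectation of the same squared norm with $(\rho,\zeta)$ replaced by $(\Phi(t)\rho,\hat\Phi(t)\zeta)$. It is therefore at least $\E\,Z[\Phi(t)\rho]$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $c$ be nonconstant. Let $b=\delta_{z_0}$, or let $b$ be smooth and \eqref{system} approximately reachable. Then every ROM of order $r\ge1$ satisfies $\|H-\hat H\|_{\mathcal L^2}^2\gtrsim r^{(q-p_+)/d}$.
\end{thm}

\begin{proof}
We first show that
\begin{equation}\label{Zb}
Z[b]\gtrsim R^q\trace(\beta_RZ),\qquad R\ge1 .
\end{equation}

Let $b=\delta_{z_0}$. By Assumption \ref{ass} (i), the fields $V_1,\dots,V_m$ are bracket generating on $\M$. Thus, $\phi_1(z_0)$ has a continuous and strictly positive density, see Appendix \ref{app:eig}. Lemma \ref{lem:Z} and the expansion $\delta_z=\sum_je_j(z)e_j$ in $\HH^s$ give
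\[
Z[b]\ge\expn^{-2\gamma}\E\,Z[\delta_{\phi_1(z_0)}]\gtrsim\int_\M Z[\delta_z]\,dz=\sum_jZ[e_j]\ge\trace(\beta_RZ).
\]

Now let $b$ be smooth. For $h>0$, the form $Z_h[\rho]=h^{-1}(Z[\rho]-\E\,Z[\Phi(h)\rho])$ is nonnegative and bounded on $L^2(\M)$. Since $Z\le Q$, we have $\E\,Z[\Phi(t)\rho]\to0$ as $t\to\infty$. The Markov property and mean square continuity therefore yield
\begin{equation}\label{Zh}
\E\int_0^\infty Z_h[\Phi(t)\rho]\,dt=\frac1h\int_0^h\E\,Z[\Phi(t)\rho]\,dt\longrightarrow Z[\rho]\qquad(h\to0).
\end{equation}
Write $Z_h[\rho]=\sum_k\langle g_k,\rho\rangle^2$ with $g_k=Z_h^{1/2}e_k\in L^2(\M)$. By \eqref{harnack},
\begin{align*}
\sum_j\beta(\mu_j/R)\,\E\int_0^\infty Z_h[\Phi(t)e_j]\,dt&=\sum_k\GG_{\rm d}(\beta_R)[g_k]\\
&\lesssim R^{-p_-}\sum_kP[g_k]=R^{-p_-}\,\E\int_0^\infty Z_h[\Phi(t)b]\,dt .
\end{align*}
The sum over $j$ is finite. Letting $h\to0$ and using \eqref{Zh} proves \eqref{Zb}.

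Next, $0\le Q-Z\le Q$ and $Q-Z$ has rank at most $r$. By Theorem \ref{thm:gram} (a) and (c), for large $R$,
\[
\trace(\beta_RZ)\ge\trace(\beta_RQ)-r\,\|\beta_R^{1/2}Q\beta_R^{1/2}\|\ge\kappa R^{-p_+}-CrR^{-d-p_+}.
\]
We choose $R=C_0r^{1/d}$ with a sufficiently large constant $C_0$ that does not depend on $r$. The right-hand side is then at least $\kappa R^{-p_+}/2$. Together with \eqref{Zb} and $Z[b]\le\|H-\hat H\|_{\mathcal L^2}^2$, this gives the claim.
\end{proof}

The proof of Theorem \ref{main} is complete.

\begin{remark}
The reachability condition cannot simply be dropped. On the circle, take $V_0=0$, $V_1=\cos2z$, $V_2=\sin2z$, $b=1$ and $c=\cos z$. The flow commutes with the rotation by $\pi$, so that $H=0$.
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{Linear surrogates of nonlinear diffusions}
For $b=\delta_{z_0}$, we have $H(t)=\expn^{-\gamma t}c(X(t))$, where $X$ solves \eqref{sde} with $X(0)=z_0$. After shifting $\hat A$ by $\gamma I$, Theorem \ref{main} (a) reads
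\[
\inf\int_0^\infty\expn^{-2\gamma t}\,\E|c(X(t))-\hat C\hat x(t)|^2dt\asymp r^{-p_+/d}.
\]
The infimum runs over all $\hat C$ and all linear equations $d\hat x=\hat A\hat x\,dt+\sum_i\hat N_i\hat x\,dW_i$ in $\R^r$ with deterministic initial value.

For instance, consider $dX=\nu\cos X\circ dW_1+\nu\sin X\circ dW_2$ on the circle, with $\nu>0$. Assumption \ref{ass} (i) is clear. The process $\log\phi_t'(z)$ is a Brownian motion with variance $\nu^2t$ and mean $-\nu^2t/2$. Hence, $\Lambda(p)=\nu^2p(p-1)/2$, and
\[
\mathcal E_r\asymp r^{-\frac14\left(1+\sqrt{1+16\gamma/\nu^2}\right)}
\]
for every smooth nonconstant $c$. The process $X$ has the same law as the solution of $dX=\nu\,dW_1$, for which $\cos X$ is the output of a linear system of order two. So the rate cannot be read off from the generator of the diffusion.

\paragraph{Incompressible flows}
For sufficiently rich incompressible noise, no hypothesis on $b$ and $c$ is needed beyond their being smooth and nonconstant.

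\begin{prop}\label{prop:inc}
Let $d\ge2$, let $V_0,\dots,V_m$ be divergence free, and let $\mathfrak g$ be the $C^\infty$-closure of the Lie algebra generated by $V_1,\dots,V_m$. Suppose that every point has a neighborhood such that $\mathfrak g$ contains all smooth divergence free fields supported in it. Then Assumption \ref{ass} holds, and
\[
\mathcal E_r\asymp r^{-\theta},\qquad\theta=\frac{p_+-p_-}{2d},
\]
for all smooth nonconstant $b$ and $c$. Moreover, $\theta>1/2$, and $\theta\to1/2$ as $\gamma\to0$.
\end{prop}

\begin{proof}
We use local coordinates in which the volume is the Lebesgue measure. At each point $z$, the fields in $\mathfrak g$ realize every value $V(z)$ and every traceless derivative $V'(z)$. This implies Assumption \ref{ass} (i).

Suppose that $\Lambda\equiv0$. The homogeneous primal eigenfunctions of Lemma \ref{lem:eig} then satisfy $\mathcal Aa_{1/2}=\mathcal Aa_1=0$. Hence, $\mathcal A(a_{1/2}^2)=h:=\sum_{i\ge1}(\widetilde V_ia_{1/2})^2$. Since $a_{1/2}^2\asymp a_1$, we have $\int_0^t\expn^{\tau\mathcal A}h\,d\tau\lesssim a_1$ uniformly in $t$. If $h\not\equiv0$, the strict positivity of the kernel (Appendix \ref{app:eig}) gives $\expn^{\mathcal A}h\gtrsim a_1$, and the integral grows at least linearly. So $h=0$, and $\widetilde Va_{1/2}=0$ for all $V\in\mathfrak g$. But if $V(z)=0$ and $V'(z)^T\xi=\xi\ne0$, then $\widetilde Va_{1/2}(z,\xi)=-a_{1/2}(z,\xi)\neq0$. This contradiction proves (ii).

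We turn to reachability and first assume $\int b\ne0$. Let $\mathcal N$ be the space of distributions $f$ with $\langle\Phi(t)b,f\rangle=0$ almost surely for all $t$. The martingale part of this process vanishes, so $\mathcal N$ is invariant under $V_i\cdot\nabla$ for $i\ge1$. Its annihilator $\mathcal B\subset C^\infty(\M)$ is therefore invariant under $\mathfrak g$. Since each $\mathcal N\cap\HH^{-k}$ is separable, $\mathcal B$ contains $b\circ\phi_1^{-1}$ almost surely.

Fix $z$. As $\phi_1^{-1}(z)$ has a positive density, there is $g_1\in\mathcal B$ with $dg_1(z)\ne0$. For a suitable $V\in\mathfrak g$ with $V(z)=0$, the function $g_2=V\cdot\nabla g_1\in\mathcal B$ has a differential at $z$ that is linearly independent of $dg_1(z)$. Let $f\in\mathcal N$. We test the identities $\langle f,U\cdot\nabla g_l\rangle=0$ with the fields $U=(\partial_j\psi)\partial_k-(\partial_k\psi)\partial_j$, where $\psi$ is supported near $z$. This gives $df\wedge dg_1=df\wedge dg_2=0$, and hence $df=0$, near $z$. Thus, $f$ is constant, and $\langle b,f\rangle=0$ forces $f=0$. So Theorem \ref{main} (b) applies.

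If $\int b=0$, we replace $b$ by $b+1$. This changes $H$ by $\expn^{-\gamma t}\int c$, the impulse response of a system of order one, and does not affect the rate.

Finally, $\det\phi_t'=1$ and \eqref{sphere} give $\Lambda(-d)=\Lambda(0)=0$. Being convex, analytic and not zero, $\Lambda$ is positive outside $[-d,0]$. Hence, $p_-<-d$ and $p_+>0$, and these numbers tend to $-d$ and $0$ as $\gamma\to0$.
\end{proof}

\paragraph{A Kraichnan flow}
On the torus $\R^2/(2\pi\mathbb Z)^2$, we consider a version of Kraichnan's model \cite{Kr} with $V_0=0$ and the eight noise fields
\[
\nu\frac{k^\perp}{|k|^2}\cos(k\cdot z),\quad\nu\frac{k^\perp}{|k|^2}\sin(k\cdot z),\qquad k\in\{(1,0),(0,1),(1,1),(1,-1)\},\quad\nu>0 .
\]
If $k$ and $l$ are not parallel, the Poisson bracket of the stream functions $\expn^{\mathrm ik\cdot z}$ and $\expn^{\mathrm il\cdot z}$ is a nonzero multiple of $\expn^{\mathrm i(k+l)\cdot z}$. By adding unit vectors, we reach first all $k$ off the axes and then all $k\ne0$. So $\mathfrak g$ contains all smooth divergence free fields of mean zero, and Proposition \ref{prop:inc} applies.

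Let $\hat k=k/|k|$. The Stratonovich corrections in the equation for $v(t)=\phi_t'(z)v(0)$ vanish, and we find $dv=\nu\sum_k\hat k^\perp(\hat k\cdot v)\,dB_k$ with four independent Brownian motions $B_k$. We have
\[
\sum_k(\hat k\cdot v)^2=2|v|^2,\qquad\sum_k(\hat k\cdot v)^2(\hat k^\perp\cdot v)^2=\tfrac12|v|^4 .
\]
Thus, $d|v|^2=2\nu^2|v|^2dt+\sqrt2\,\nu|v|^2dB$ for a Brownian motion $B$, and $\Lambda(p)=\nu^2p(p+2)/4$. It follows that $p_\pm=-1\pm\sqrt{1+8\gamma/\nu^2}$ and
\[
\mathcal E_r\asymp r^{-\frac12\sqrt{1+8\gamma/\nu^2}}
\]
for all smooth nonconstant $b$ and $c$. This includes the case in which both are single Fourier modes.

\section{Conclusions}

For damped transport equations on closed manifolds that satisfy Assumption \ref{ass} and have a smooth nonconstant sensor, we have determined the globally optimal $\mathcal L^2$-error of linear ROMs up to constant factors. For a smooth actuator and an approximately reachable system, the order of convergence is the length of the interval $\{\Lambda<2\gamma\}$ divided by $2d$. For a point source, only the positive part of this interval counts. A stable closure of the spectral discretization already attains this order, so optimizing the reduced matrices can improve on it by at most a constant factor. The constants are not explicit. Molecular diffusion, boundaries and noise with jumps are not covered.

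\appendix

\section{Pseudodifferential operators}\label{app:psido}

We use real symbols on $T^*\M$ that are even in $\xi$ and belong to H\"ormander's class $S^\mu_{1,0}$. We fix a linear quantization $\Op$. By taking real and symmetric parts, which does not change principal symbols, we may assume that $\Op(a)$ is real and symmetric. The following facts can be found in \cite[Section 18.1]{Ho3} and, for (3), in \cite[Chapter XII]{Ta}. All bounds depend on finitely many seminorms and are thus uniform over bounded families.
\begin{enumerate}[(1)]
\item An operator of order $\mu$ maps $\HH^{a+\mu}$ to $\HH^a$ for all $a$. If it is elliptic, the preimages of smooth functions are smooth.
\item If $T$ has order $\mu$ and principal symbol $a$, then $[V\cdot\nabla,T]$ has order $\mu$ and principal symbol $\widetilde Va$. Operators of order $\mu$ with the same principal symbol differ by an operator of order $\mu-1$.
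\item If $|g^{(k)}(\tau)|\le C_k\tau^{\mu-k}$ on $[1,\infty)$ for all $k$, then $g(D)$ has order $\mu$ and principal symbol $g(\langle\xi\rangle)$.
\item (Sharp G\r{a}rding inequality) If $a$ has order $\mu$ and $a\ge0$ for $|\xi|\ge1$, then $\Op(a)\ge-CD^{\mu-1}$.
\end{enumerate}
We have $\delta_iS=[V_i\cdot\nabla,S]-S\dive V_i$ for the primal system and $\delta_iS=-[V_i\cdot\nabla,S]-(\dive V_i)S$ for the dual one. By (2), $\LL\Op(a)-\Op((\mathcal A-2\gamma)a)$ has order $\mu-1$. Together with (3) and (4), this shows for $a$ and $g$ of order $\mu$ that
\begin{equation}\label{transfer}
(\mathcal A-2\gamma)a\le g(\langle\xi\rangle)\ \text{ for }|\xi|\ge1\quad\Longrightarrow\quad\LL\Op(a)\le g(D)+CD^{\mu-1}.
\end{equation}
We also use the Weyl estimates \cite[Section 17.5]{Ho3}
\begin{equation}\label{weyl}
\#\{j:\mu_j\le R\}\asymp R^d,\qquad\sup_{z\in\M}\sum_{\mu_j\le R}e_j(z)^2\lesssim R^d,\qquad R\ge1 .
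\end{equation}

\section{Proof of Lemmas \ref{lem:Lambda} and \ref{lem:eig}}\label{app:eig}

The argument is the classical one of \cite{Ar,BS}, applied to the cotangent bundle. We use the following consequence of H\"ormander's theorem \cite{Ho} and Bony's maximum principle \cite{Bo}. On a closed connected manifold, let an operator be a sum of squares of bracket generating smooth fields plus a smooth first order operator. Then its semigroup has a smooth and strictly positive kernel for $t>0$.

Even functions that are homogeneous of degree $\mu$ have the form $|\xi|^\mu\psi$, with $\psi$ defined on $\mathbb PT^*\M$. By Assumption \ref{ass} (i), $\mathcal A$ acts on $\psi$ as an operator of the above type. By the Krein--Rutman theorem, the spectral radius $\expn^{\ell(\mu)}$ of $\expn^{\mathcal A}$ on this space is an algebraically simple, strictly dominant eigenvalue. Its eigenfunction is smooth and strictly positive, and it is an eigenfunction of $\mathcal A$ with eigenvalue $\ell(\mu)$. Comparing it with $|\xi|^\mu$, we find
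\begin{equation}\label{compare}
\expn^{t\mathcal A}|\xi|^\mu\asymp\expn^{\ell(\mu)t}|\xi|^\mu,\qquad t\ge0 .
\end{equation}
The Feynman--Kac formula gives
\[
\expn^{t\mathcal A}|\xi|^\mu=\begin{cases}\E\big[|\det\phi_t'(z)|^{-1}\,|\phi_t'(z)^{-T}\xi|^\mu\big]&\text{(primal)},\\[2pt]\E\big[|\det\check\phi_t'(z)|\;|\check\phi_t'(z)^{-T}\xi|^\mu\big]&\text{(dual)}.\end{cases}
\]

For an invertible matrix $M$, the map $v\mapsto Mv/|Mv|$ of the unit sphere has the Jacobian $|\det M||Mv|^{-d}$. Moreover, spherical averages of $|Mv|^p$ depend only on the singular values of $M$. Consequently,
\begin{equation}\label{sphere}
\int_{|v|=1}|Mv|^p\,dv=\int_{|\xi|=1}|M^T\xi|^p\,d\xi=|\det M|^{-1}\int_{|\xi|=1}|M^{-T}\xi|^{-d-p}\,d\xi .
\end{equation}
We integrate \eqref{compare} over $z\in\M$ and $|\xi|=1$. In the primal case, \eqref{sphere} shows that the limit \eqref{Lambda} exists and that $\ell(-d-p)=\Lambda(p)$. In the dual case, we substitute $z'=\check\phi_t(z)$ and use that $\check\phi_t^{-1}$ has the law of $\phi_t$. This gives $\ell(p)=\Lambda(p)$. The same substitution in \eqref{compare} with $\xi=df(z)$ yields \eqref{gradient}. This proves Lemma \ref{lem:eig}.

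Clearly $\Lambda(0)=0$, and convexity follows from H\"older's inequality. By the Feynman--Kac formula, $\expn^{\mathcal A}$ acting on $\psi\in C(\mathbb PT^*\M)$ is an entire function of $\mu$. Its simple dominant eigenvalue, and hence $\Lambda$, is therefore real analytic.

By \eqref{sphere}, the spherical mean of $|Mv|^{-d}$ equals $|\det M|^{-1}$. By Jensen's inequality, that of $|Mv|^d$ is at least $|\det M|$. The mean of $|\det\phi_t'|$ over $\M$ is one, so that of its reciprocal is at least one. Hence, $\Lambda(\pm d)\ge0$, and convexity gives $\Lambda(p)\ge0$ for $|p|\ge d$. Suppose that $\Lambda$ does not tend to infinity on one of the two half-lines. Then convexity and $\Lambda(0)=0$ give $\Lambda\le0$ on that half-line. So $\Lambda$ vanishes on an interval and, by analyticity, everywhere. This proves Lemma \ref{lem:Lambda}.\qed

\section{Proof of Lemma \ref{lem:energy}}\label{app:energy}

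Let $\mathcal I$ denote the right-hand side of the asserted estimate, and set
\[
|f|_\eta^2=\sum_{i=0}^m\big(\eta^{-2}\|f_i\|_{s-\varepsilon}^2+\eta^2\|f_i\|_{s+\varepsilon}^2\big).
\]
It suffices to consider $\eta\le\eta_0$ for a small constant $\eta_0$, since the values of $\mathcal I$ for $\eta\in[\eta_0,1]$ are comparable.

\emph{Step 1: a Lyapunov function up to finite rank.} Let $S$ be $S_s-S_{s-\varepsilon}$ plus a multiple of a finite rank spectral projection, chosen such that $S\asymp D^{2s}$. Let $S'=S_{s+\varepsilon}$. Since $\lambda(s-\varepsilon)>0=\lambda(s)>\lambda(s+\varepsilon)$ and $2\varepsilon<1$, \eqref{Ss} and \eqref{absorb} provide $\kappa,K>0$ and $\Pi$ with
\[
\LL S\le-\kappa D^{2s-2\varepsilon}+2K\Pi,\qquad\LL S'\le-\kappa D^{2s+2\varepsilon}+CD^{2s-2\varepsilon}.
\]
Set $U=S+\eta^2S'$. By It\^o's formula, the drift of $U[w]$ is
\[
(\LL U)[w]+2\langle Uw,f_0\rangle+2\sum_{i=1}^m\langle(\delta_iU)w,f_i\rangle+\sum_{i=1}^mU[f_i].
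\]
Here, the drift term $\sN_if_i$ and the It\^o correction have combined to $\delta_iU$. The operators $S,\delta_iS$ have order $2s$, and $S',\delta_iS'$ have order $2s+2\varepsilon$. Hence, each mixed term is at most
\[
C\|w\|_{s+\varepsilon}\big(\|f_i\|_{s-\varepsilon}+\eta^2\|f_i\|_{s+\varepsilon}\big)\lesssim\eta\|w\|_{s+\varepsilon}|f|_\eta .
\]
Furthermore, $U[f_i]\lesssim|f|_\eta^2$, because $\|f_i\|_s^2\le\|f_i\|_{s-\varepsilon}\|f_i\|_{s+\varepsilon}$. We absorb the mixed terms in $-\kappa\eta^2\|w\|_{s+\varepsilon}^2$. For small $\eta_0$, the drift of $U[w]$ is then bounded by
\begin{equation}\label{drift}
-\frac\kappa2\|w\|_{s-\varepsilon}^2+2K\|\Pi w\|_0^2+C|f|_\eta^2 .
\end{equation}

\emph{Step 2: output injection.} The operator $S:\HH^s\to\HH^{-s}$ is an elliptic isomorphism. Thus, $S^{-1}\Pi$ has finite rank and smooth range. Define $\tilde w$ by
\begin{equation}\label{volterra}
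\tilde w(t)=w(t)-K\int_0^t\Psi(t,\tau)S^{-1}\Pi\tilde w(\tau)\,d\tau .
\end{equation}
After applying $\Pi$, this is pathwise a finite-dimensional Volterra equation with a continuous kernel. So it has a unique continuous adapted solution. By the product rule, $\tilde w$ solves \eqref{forced} with $f_0$ replaced by $f_0-KS^{-1}\Pi\tilde w$. This adds the term
\[
-2K\|\Pi\tilde w\|_0^2-2K\eta^2\langle S'S^{-1}\Pi\tilde w,\tilde w\rangle\le-2K\|\Pi\tilde w\|_0^2+C\eta^2\|\tilde w\|_{s-\varepsilon}^2
\]
to the bound \eqref{drift} for $\tilde w$. After decreasing $\eta_0$, the drift of $U[\tilde w]$ is at most $-\frac\kappa4\|\tilde w\|_{s-\varepsilon}^2+C|f|_\eta^2$. We localize the stochastic integral, use $U\ge0$ and pass to the limit by monotone convergence. This gives
\[
\E\int_0^\infty\|\tilde w\|_{s-\varepsilon}^2dt\lesssim\mathcal I .
\]

\emph{Step 3: removing the injection.} By \eqref{volterra} and \eqref{pathwise},
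\[
\|\Pi w(t)\|_0\le\|\Pi\tilde w(t)\|_0+C\int_0^t\expn^{-\gamma(t-\tau)}\|\Pi\tilde w(\tau)\|_0\,d\tau .
\]
Young's convolution inequality and Step 2 yield $\E\int_0^\infty\|\Pi w\|_0^2\,dt\lesssim\mathcal I$. Integrating \eqref{drift} as in Step 2 now proves the lemma.\qed

\end{document}
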